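\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\T}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Causal inference with ordinal outcomes without a copula family: sharp bounds under rank symmetry and what win statistics say about individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilities that a treatment helps or harms an individual depend on the unidentified joint law of the potential outcomes. Assumption-free bounds seldom show which is larger. A parametric copula needs a family and a parameter about which the data are silent, and the win statistics reported in trials compare different individuals. We study three nested nonparametric conditions on the ranks of the potential outcomes, all met by the Gaussian, Gumbel and Clayton copulas with nonnegative association. For exchangeable ranks we obtain sharp bounds in closed form. The lower bound on the probability of benefit is the larger of the classical bound and half of its value under rank preservation. For ranks that are independent and identically distributed given a latent trait, the sharp bounds solve a finite convex programme and are NP-hard to compute. Under this condition, with stochastically ordered continuous margins, the individual net benefit is at least half of the Mann--Whitney net benefit, and the constant is optimal. If the trait acts in likelihood ratio order, the constant becomes one, and for stochastically ordered margins on any scale the sharp upper bound on the fraction harmed is the loss probability of the win ratio. If, in addition, an ordinal outcome follows a proportional odds model with win ratio $\WR\ge1$, then at least $(1+\WR)/2$ individuals are helped for each one harmed. No association parameter is needed, and the dependence may vary freely with covariates.
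\end{abstract}

\section{Introduction}

When an outcome is recorded on an ordered scale, a natural way to judge a treatment is to ask what fraction of people it moves up and what fraction it moves down \citep{huang2017,lu2018}. Trials report something that sounds similar: the chance that a treated participant does better, or worse, than an independent control. The difference of these two chances is the Mann--Whitney net benefit \citep{buyse2010}, and their ratio is the win ratio \citep{pocock2012}. The two questions are not the same. A treatment can win most comparisons between people while harming most people, which is known as Hand's paradox \citep{hand1992,fay2018}.

The individual-level quantities are only partially identified. Their sharp bounds given the margins are known \citep{makarov1982,fan2010,lu2018,lu2020}, and are usually wide. Restrictions on the dependence between the potential outcomes narrow them \citep{heckman1997,frandsen2021}. It is tempting to treat independence as the worst case of positive dependence, but \citet{mandel2026} show that even positive regression dependence does not justify the bounds derived under independence. \citet{he2026} instead fix a parametric copula, estimate the resulting functionals efficiently, and plot them against Kendall's $\tau$. In their application, several curves exclude zero across the displayed range of $\tau$ and under both families tried, while the assumption-free bounds never do. This raises two questions. Which property of the copulas supplies the extra information? What can be concluded from that property alone?

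In this paper we answer these questions for three nested properties of the ranks of the potential outcomes. The first is symmetry, which a copula must have if it is never to turn identical margins into a net effect. Theorem~\ref{thm:sym} gives the sharp bounds under symmetry in closed form for all three estimands of \citet{he2026}. The second is that the ranks are independent draws from a distribution specific to the individual, which we call a latent trait. The third is that these distributions are ordered in likelihood ratio. Theorem~\ref{thm:trait} and its corollary determine how much of a win statistic is then guaranteed at the individual level. For stochastically ordered continuous margins, the guaranteed shares of the Mann--Whitney net benefit under the three properties are exactly $0$, $1/2$ and $1$. Ties make the ordinal case harder, and Theorem~\ref{thm:ties} treats it by a different argument that covers the proportional odds model. Theorem~\ref{thm:exact} gives the exact bounds under a latent trait for all ordinal margins.

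Our conditions are related to the rank similarity of \citet{chernozhukov2005}, which was introduced to identify marginal quantile effects. Conditions on a copula under which stochastic dominance fixes the \emph{direction} of a paired comparison were studied by \citet{desantis2015} and \citet{montes2016}; our concern is with sharp magnitudes, for margins that may cross and have ties. The proofs borrow the mass-shifting argument of \citet{motzkin1965}, the splitting of distributions used in Bayesian persuasion \citep{kamenica2011}, and total positivity \citep{karlin1968}. The inequality behind the constant $1/2$ is a two-distribution form of a symmetrization inequality of \citet{siegmund2007}, itself a relative of the 123 theorem \citep{alon1995}. The proof of Theorem~\ref{thm:ties} rests on an approximate form of a copula property called supermigrativity \citep{bassan2005,durante2009}.

\section{Estimands and identification under rank symmetry}

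Let $Y(1),Y(0)\in\{0,\ldots,L-1\}$ be the potential outcomes, with $L\ge2$ and higher values preferred. The estimands are
\[
\psi=\pr\{Y(1)>Y(0)\},\qquad \phi=\pr\{Y(1)\ge Y(0)\},\qquad \xi=\psi+\phi-1 .
\]
Thus $\psi$ is the fraction helped, $1-\phi$ the fraction harmed, and $\xi$ the individual net benefit. Unconfoundedness and overlap identify the distribution function $F_a(\cdot\mid x)$ of $Y(a)$ given covariates $X=x$. Until Section~\ref{sec:est} we fix $x$ and omit it. We set $F_a(-1)=0$.

Let $Q_a(u)=\inf\{y:F_a(y)\ge u\}$. Any joint law with these margins can be written as $Y(a)=Q_a(U_a)$, where the ranks $U_1,U_0$ are uniform on $(0,1)$ and have some copula $C$. Then
\begin{equation}\label{eq:xi}
\xi=\sum_{k=0}^{L-1}\bigl[C\{F_1(k),F_0(k-1)\}-C\{F_1(k-1),F_0(k)\}\bigr].
\end{equation}
The ranks are not unique, and each assumption below requires only that some choice of them satisfies it. A bound is sharp if it is attained by a law with the given margins that meets the assumption.

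\begin{assumption}[Rank symmetry]\label{a:sym}
The pairs $(U_1,U_0)$ and $(U_0,U_1)$ have the same law.
\end{assumption}

Assumption~\ref{a:sym} leaves the margins and the strength of dependence free. It is a real restriction: it excludes a treatment that raises most ranks slightly and lowers a few drastically. It does, however, follow from a natural requirement on a sensitivity model.

\begin{proposition}[Null preservation]\label{prop:null}
A copula is symmetric if and only if it gives $\xi=0$ for every pair of identical margins on three levels.
\end{proposition}

Indeed, if both distribution functions take the values $s,t,1$, then \eqref{eq:xi} reads $\xi=C(t,s)-C(s,t)$.

Let $G_+$, $G_0$ and $G_-$ be the sets of ranks $u$ at which $Q_1(u)-Q_0(u)$ is positive, zero and negative. Write $|\cdot|$ for Lebesgue measure. Then $b_+=|G_+|$ and $b_-=|G_-|$ are the fractions helped and harmed under rank preservation, $U_1=U_0$. For $k=0,\ldots,L-1$, put
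\[
\Delta_k=F_0(k)-F_1(k),\qquad \Lambda_k=F_0(k)-F_1(k-1),\qquad z_k=|\{u:Q_0(u)=Q_1(u)=k\}| .
\]
All of these quantities are identified.

\begin{theorem}[Sharp bounds under symmetry]\label{thm:sym}
Under Assumption~\ref{a:sym}, the sharp lower bounds are
\begin{align*}
\psi^-&=\max\Bigl\{\max_k\Delta_k,\ \frac{b_+}{2}\Bigr\},\qquad
\phi^-=\max\Bigl\{\max_k\Lambda_k,\ \frac{1-b_-}{2}\Bigr\},\\
\xi^-&=\max\Bigl\{\max_{j<k}(\Lambda_j+\Lambda_k)-1,\ \ -b_-,\ \ \max_k\Bigl(\Lambda_k-\frac{z_k}{2}\Bigr)-\frac{1+b_-}{2}\Bigr\}.
\end{align*}
The sharp upper bounds on $\psi,\phi,\xi$ are $1-\tilde\phi^-$, $1-\tilde\psi^-$ and $-\tilde\xi^-$, where a tilde indicates that the arms are exchanged. For each estimand, every value between its bounds is attained.
\end{theorem}

Proofs are in the Supplementary Material. The first entry of each maximum is the assumption-free bound of \citet{lu2018} or \citet{lu2020}. The other entries are what symmetry adds. In particular,
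\[
b_+/2\le\psi\le(1+b_+)/2,\qquad -b_-\le\xi\le b_+ .
\]
If $F_1\le F_0$, then $b_-=0$ and no symmetric copula gives $\xi<0$. The proportional odds model always orders the margins. When it holds, agreement in sign between Gaussian and Gumbel sensitivity curves is therefore a consequence of symmetry, and is not a separate check of robustness.

\begin{remark}
The proof for $\psi^-$ applies unchanged to real-valued outcomes. Replacing $Y(1)$ by $Y(1)-\delta$ gives the analogue of Makarov's bound for symmetric copulas: the minimum of $\pr\{Y(1)-Y(0)>\delta\}$ is
\[
\max\Bigl[\sup_y\{F_0(y)-F_1(y+\delta)\},\ \tfrac12|\{u:Q_1(u)-Q_0(u)>\delta\}|\Bigr].
\]
\end{remark}

\section{Identification under a latent trait}

\subsection{Comparison with win statistics}

Symmetry permits negative dependence, and it can leave $\xi=0$ possible however clearly the margins are ordered. The next two assumptions attribute the dependence to something that the individual brings to both arms.

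\begin{assumption}[Latent trait]\label{a:trait}
There is a variable $W$, of any dimension, given which $U_1$ and $U_0$ are independent with a common law $\mu_W$.
\end{assumption}

\begin{assumption}[Monotone trait]\label{a:mono}
Assumption~\ref{a:trait} holds, and any two of the laws $\mu_w$ are ordered in likelihood ratio; that is, $d\mu_{w'}/d(\mu_w+\mu_{w'})$ has a monotone version.
\end{assumption}

Assumption~\ref{a:mono} implies Assumption~\ref{a:trait}, which implies Assumption~\ref{a:sym}. None is testable, since independence satisfies all three. In the latent threshold model, Assumption~\ref{a:mono} holds when the residuals are $W+\varepsilon_a$, where $W$ has any distribution and $\varepsilon_0,\varepsilon_1$ are independent of $W$ and of each other, with a common log-concave density. This includes the Gaussian copula with $0\le\rho<1$. It also holds for every frailty copula \citep{marshall1988}, in which a positive variable $W$ has Laplace transform $\mathcal L$ and
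\begin{equation}\label{eq:frailty}
\mu_w(0,u]=\exp\{-w\mathcal L^{-1}(u)\}.
\end{equation}
The Gumbel copula has $\mathcal L(t)=\exp(-t^{1/\rho})$ with $\rho\ge1$, and the Clayton copula has $\mathcal L(t)=(1+t)^{-1/\rho}$ with $\rho>0$.

Write $\psi_\ind,\phi_\ind,\xi_\ind$ for the estimands under independent ranks. Then $\psi_\ind$ is the win probability, $1-\phi_\ind$ the loss probability, and $\xi_\ind$ the Mann--Whitney net benefit. The win ratio is $\WR=\psi_\ind/(1-\phi_\ind)$, when the denominator is positive.

Let $G_\psi=G_+$ and $G_\phi=G_+\cup G_0$. For $\theta\in\{\psi,\phi\}$, let $b_\theta=|G_\theta|$, the value of $\theta$ under rank preservation. Let $r_\theta$ be the probability of the event defining $\theta$ when $U_1$ and $U_0$ are drawn independently and uniformly from $G_\theta$, with $r_\theta=1/2$ if $b_\theta=0$. It is identified, and Lemma~\ref{lem:kernel} shows that $r_\theta\ge1/2$. From here on,
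\[
\kappa=1/2\ \text{ under Assumption~\ref{a:trait}},\qquad \kappa=1\ \text{ under Assumption~\ref{a:mono}}.
\]

\begin{theorem}[Optimal comparison]\label{thm:trait}
For arbitrary margins on the real line and $\theta\in\{\psi,\phi\}$,
\begin{equation}\label{eq:main}
\theta\ \ge\ b_\theta\bigl\{\tfrac12+\kappa(r_\theta-\tfrac12)\bigr\}.
\end{equation}
Neither value of $\kappa$ can be increased, even over ordinal margins with unrestricted $L$. Under Assumption~\ref{a:mono}, the bound is sharp whenever $G_\theta$ is an interval.
\end{theorem}

Upper bounds again follow by exchanging the arms. If the quantile treatment effect $Q_1-Q_0$ is monotone, all the sets involved are intervals, and both sides are sharp under Assumption~\ref{a:mono}. For ordered margins, the bounds can be read from the win statistics.

\begin{corollary}[Win statistics]\label{cor:win}
Suppose that $F_1\le F_0$, on any outcome scale.
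\begin{enumerate}
\item[(i)] We have $\phi-1/2\ge\kappa(\phi_\ind-1/2)$. In particular, under Assumption~\ref{a:mono}, the sharp upper bound on the fraction harmed is the loss probability:
\[
\pr\{Y(1)<Y(0)\}\le1-\phi_\ind .
\]
\item[(ii)] We have $\xi\ge\max[\kappa(2\psi_\ind-1),\ \sup_y\{F_0(y)-F_1(y)\}^2]$. In particular, $\xi>0$ unless $F_1=F_0$, and if either margin is continuous, then
\[
\xi\ge\kappa\,\xi_\ind .
\]
Neither value of $\kappa$ can be increased in this last inequality.
\end{enumerate}
\end{corollary}

Under symmetry alone, no positive constant is possible. Take $Q_0(u)=u$ and $Q_1(u)=u+1/4$, and let $U_1=U_0+1/2$ modulo one; then $\xi=0<\xi_\ind$. Thus, for ordered continuous margins, symmetry prevents the win statistic from having the wrong sign, a latent trait prevents it from overstating $\xi$ by more than a factor of two, and a monotone trait prevents it from overstating $\xi$ at all.

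\subsection{The net benefit on a coarse scale}

Corollary~\ref{cor:win}(ii) weakens when ties are common, and under Assumption~\ref{a:trait} this cannot be avoided. Take a fixed control law on three levels, each with positive probability, and a proportional odds effect $\delta\downarrow0$. Divide the ranks into three groups, according to whether $(Q_0,Q_1)$ lies in $\{(0,1),(2,2)\}$, $\{(1,2),(0,0)\}$ or $\{(1,1)\}$. Let $W$ select a group with probability equal to its measure, and draw both ranks uniformly from that group. Then
\[
\xi=\frac{\Delta_0^2}{\Delta_0+z_2}+\frac{\Delta_1^2}{\Delta_1+z_0}=O(\delta^2),
\]
whereas $\xi_\ind$ is of order $\delta$.

A monotone trait rules this out if the margins are ordered in both hazard rate and reversed hazard rate. With $\bar F_a=1-F_a$, this means that, for every $k$,
\begin{equation}\label{eq:order}
F_1(k)F_0(k-1)\ge F_1(k-1)F_0(k),\qquad
\bar F_1(k)\bar F_0(k-1)\ge\bar F_1(k-1)\bar F_0(k).
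\end{equation}
Condition~\eqref{eq:order} is testable. It holds under likelihood ratio ordering of the margins, and hence under the proportional odds and ordered probit models with a beneficial effect.

\begin{theorem}[Ordinal net benefit]\label{thm:ties}
Under Assumption~\ref{a:mono} and \eqref{eq:order}, for any number of levels,
\[
\tfrac12\,\xi_\ind\le\xi\le b_+ .
\]
If the loss probability is positive, then also
\[
\pr\{Y(1)>Y(0)\}\ \ge\ \frac{1+\WR}{2}\ \pr\{Y(1)<Y(0)\}.
\]
\end{theorem}

Every sensitivity curve for $\xi$ built from monotone traits therefore lies between half of its value at independence and its value at rank preservation.

\begin{remark}
Two questions under Assumption~\ref{a:mono} are left open. We have not found the best constant in Theorem~\ref{thm:ties}, nor the sharp bound on $\theta$ when $G_\theta$ is not an interval.
\end{remark}

\subsection{Sharp bounds for arbitrary ordinal margins}

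Define
\[
K_\psi(u,v)=\one\{Q_1(u)>Q_0(v)\}+\one\{Q_1(v)>Q_0(u)\}-1 .
\]
Define $K_\phi$ in the same way with weak inequalities, and let $K_\xi=(K_\psi+K_\phi)/2$. Under Assumption~\ref{a:sym},
\begin{equation}\label{eq:kernel}
E\{K_\psi(U_1,U_0)\}=2\psi-1,\qquad E\{K_\phi(U_1,U_0)\}=2\phi-1,\qquad E\{K_\xi(U_1,U_0)\}=\xi .
\end{equation}
For ordinal margins, the ranks split into at most $2L-1$ intervals on which $(Q_0,Q_1)$ is constant. We call them cells, write $p$ for the vector of their lengths, and view each kernel as a matrix indexed by cells. A nonempty set $S$ of cells is \emph{admissible} for $K$ if $K_{rr}+K_{ss}>2K_{rs}$ for all distinct $r,s\in S$.

\begin{theorem}[Sharp bounds under a latent trait]\label{thm:exact}
(i) For $K\in\{K_\psi,K_\phi,K_\xi\}$, the minimum of $E\{K(U_1,U_0)\}$ under Assumption~\ref{a:trait} equals
\begin{equation}\label{eq:prog}
\min\Bigl\{\sum_S\frac{m_S^{\T}Km_S}{\one^{\T}m_S}:\ m_S\ge0,\ \ m_S\text{ is supported on }S,\ \ \sum_Sm_S=p\Bigr\},
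\end{equation}
where $S$ ranges over the admissible sets and $0/0=0$. This programme is convex. Upper bounds follow by exchanging the arms, and all intermediate values are attained.

(ii) Given rational margins, with $L$ part of the input, it is NP-hard to decide whether the sharp lower bound on $\psi$ under Assumption~\ref{a:trait} equals a given rational number.
\end{theorem}

The programme is small for common scales; for $L=5$ there are at most nine cells. Part (ii) shows that no exact formula as easy to evaluate as that of Theorem~\ref{thm:sym} exists for this class, unless $\mathrm{P}=\mathrm{NP}$.

\section{Estimation and sensitivity analysis}\label{sec:est}

\subsection{Covariates and confidence limits}

Suppose that one of the assumptions holds at almost every $x$, with a copula that may change with $x$. Averaging a conditional bound over $X$ then bounds the population estimand. For ordinal outcomes the sharp bounds remain sharp: their extremal laws solve finite-dimensional semialgebraic problems in the margins, and so can be chosen measurably in $x$.

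If the required ordering also holds at almost every $x$, then Corollary~\ref{cor:win}(i) and Theorem~\ref{thm:ties} hold for the population, with $\psi_\ind,\phi_\ind,\xi_\ind$ and $b_+$ replaced by their averages over $X$ and $\WR$ formed from those averages. The first three averages are the targets of the one-step estimators of \citet{he2026} at the independence copula. Under Assumption~\ref{a:mono} and \eqref{eq:order}, half of any lower confidence limit for the average of $\xi_\ind$ is thus a lower confidence limit for $\xi$, with at least the same coverage. Likewise, an upper limit for the average loss probability is an upper limit for the fraction harmed. One analysis covers all monotone-trait families and all strengths of dependence.

\subsection{Sensitivity curves and hidden confounding}

The argument behind Theorem~\ref{thm:trait} also determines the shape of the usual sensitivity curves.

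\begin{proposition}[Monotone curves]\label{prop:curve}
If $F_1\le F_0$, the fraction harmed is nonincreasing in $\rho$, and hence in Kendall's $\tau$, in the Gaussian family with $0\le\rho<1$, the Gumbel family, and the Clayton family with $\rho>0$.
\end{proposition}

Within these families, an analysis of harm over a range of $\tau$ needs only the two endpoints, even if $\tau$ varies with $X$ inside that range.

For a fixed copula, each estimand is nonincreasing in $F_1$ and nondecreasing in $F_0$, because $Y(a)=Q_a(U_a)$. The sharp bounds of Theorems~\ref{thm:sym} and~\ref{thm:exact} inherit this property. If hidden confounding is known only to keep each margin between two distribution functions, as in Proposition~3 of \citet{he2026}, evaluating our bounds at the extreme pairs gives valid bounds. We do not claim that these are sharp.

\section{Numerical illustration}

Let the control outcome be uniform on five levels, and let treatment act by proportional odds with odds ratio $3/2$. Then $F_1$ takes the values $1/7,4/13,1/2,8/11,1$, and $\xi_\ind=0.129$. Table~\ref{tab:ex} evaluates the formulas above. Symmetry alone removes about $70\%$ of the identified set for $\xi$, including all of its negative part. A monotone trait separates $\xi$ from zero and reduces the largest possible fraction harmed to less than half of its assumption-free value.

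\begin{table}[ht]
\centering
\caption{Bounds in the five-level example. Endpoints marked $*$ are valid but not claimed to be sharp; all others are sharp.}
\label{tab:ex}
\begin{tabular}{lccc}
\toprule
Assumption & Helped, $\psi$ & Harmed, $1-\phi$ & Net benefit, $\xi$\\
\midrule
None & $[0.100,\,0.800]$ & $[0,\,0.700]$ & $[-0.408,\,0.657]$\\
Rank symmetry & $[0.161,\,0.661]$ & $[0,\,0.500]$ & $[0,\,0.322]$\\
Monotone trait & $[0.203^*,\,0.589^*]$ & $[0,\,0.336]$ & $[0.064^*,\,0.322]$\\
\bottomrule
\end{tabular}
\end{table}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Two lemmas}

A \emph{band} on $G\subset(0,1)$ is a measurable symmetric function $K:G^2\to\{0,1\}$ with $K(u,u)=1$, such that $K(u,v)=1$ implies $K(u',v')=1$ whenever $u\le u'\le v'\le v$ in $G$. We call $u$ and $v$ adjacent if $K(u,v)=1$. For measures, we write $K(\mu,\nu)=\iint K\,d\mu\,d\nu$. For $u\in G_\phi$, let $I(u)=[Q_0(u),Q_1(u)]$. The margins in this section are arbitrary.

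\begin{lemma}\label{lem:kernel}
(a) For $\theta\in\{\psi,\phi\}$, the kernel $K_\theta$ is a band on $G_\theta$. It vanishes if exactly one argument is in $G_\theta$. If neither $u$ nor $v$ is in $G_\theta$, then $-1\le K_\theta(u,v)\le0$ and $K_\theta(u,u)=-1$.

(b) If $u\in G_-$, then $2K_\xi(u,v)\ge K_\xi(u,u)+K_\xi(v,v)$ for all $v$.

(c) Let $u,v\in G_\phi$. If both are in $G_0$, then $K_\xi(u,v)=0$. Otherwise, $2K_\xi(u,v)$ equals $0$, $1$ or $2$ according as $I(u)$ and $I(v)$ share no point, one point, or more than one point.
\end{lemma}

\begin{proof}
For (a), take $\theta=\psi$ and $u\le v$; the proof for $\phi$ uses weak inequalities. If $u$ or $v$ is in $G_\psi$, monotonicity of the quantile functions gives $Q_1(v)>Q_0(u)$, so that $K_\psi(u,v)=\one\{Q_1(u)>Q_0(v)\}$. For any $u\le v$, the inequality $Q_1(u)>Q_0(v)$ implies $Q_1(u')>Q_0(v')$ for all $u',v'\in[u,v]$, and in particular implies $u,v\in G_\psi$. Part (a) follows.

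If $u\in G_-$, part (a) gives the inequality in (b) for both $K_\psi$ and $K_\phi$, and hence for their average.

For (c), note that
\[
2K_\xi(u,v)=\sgn\{Q_1(v)-Q_0(u)\}+\sgn\{Q_1(u)-Q_0(v)\}.
\]
On $G_0^2$ the two terms cancel. Otherwise, for $u\le v$, the first term is one, and $I(u)\cap I(v)=\{y:Q_0(v)\le y\le Q_1(u)\}$.
\end{proof}

\begin{lemma}\label{lem:band}
Let $K$ be a band on $G$, and let $\mu,\nu$ be finite measures on $G$. Then
\begin{equation}\label{eq:b1}
K(\mu,\nu)\le K(\mu,\mu)+K(\nu,\nu).
\end{equation}
If $\mu-\nu$ changes sign at most once, then
\begin{equation}\label{eq:b2}
2K(\mu,\nu)\le K(\mu,\mu)+K(\nu,\nu).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:b1}, first let the measures have finite support, and put $f=K(\mu,\mu)+K(\nu,\nu)-K(\mu,\nu)$. If two atoms $u,u'$ of $\mu$ are adjacent, then $K(u,u)+K(u',u')-2K(u,u')=0$. Hence $f$ is affine along a transfer of mass between them, and one of the two can be emptied without increasing $f$. Repeating this for both measures, we may assume that neither has two distinct adjacent atoms.

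An atom $u$ of $\mu$ is now adjacent to at most two atoms of $\nu$, because two neighbours on the same side of $u$ would be adjacent to each other. The same holds with the measures exchanged. Therefore
\[
K(\mu,\nu)\le\sum_{u,v:\,K(u,v)=1}\frac{\mu\{u\}^2+\nu\{v\}^2}{2}\le\sum_u\mu\{u\}^2+\sum_v\nu\{v\}^2=K(\mu,\mu)+K(\nu,\nu).
\]
For general measures, apply this to independent empirical measures of size $n$, scaled to the correct total masses. Take expectations and let $n\to\infty$.

For \eqref{eq:b2}, exchange the measures if necessary and write $\mu-\nu=\alpha-\beta$. Here $\alpha$ and $\beta$ are nonnegative and are carried by sets $A$ and $B$ that partition $G$, with $A$ to the left of $B$. Let $A'$ be the set of points of $A$ adjacent to some point of $B$, and define $B'\subset B$ in the same way. By the band property, $A'$ is a final segment of $A$ in which any two points are adjacent, and $B'$ is an initial segment of $B$ with the same property. Hence
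\[
2K(\alpha,\beta)\le2\alpha(A')\beta(B')\le\alpha(A')^2+\beta(B')^2\le K(\alpha,\alpha)+K(\beta,\beta).
\]
This says that $K(\mu-\nu,\mu-\nu)\ge0$, which is \eqref{eq:b2}.
\end{proof}

We use Lemma~\ref{lem:band} in the following form. Let $\nu_W$ be a nonnegative multiple of the restriction of $\mu_W$ to $G$, with total mass at most one, and let $W$ have any distribution. Under Assumption~\ref{a:mono}, each difference $\nu_w-\nu_{w'}$ changes sign at most once, because its density with respect to $\mu_w+\mu_{w'}$ is monotone on $G$. Averaging \eqref{eq:b1} or \eqref{eq:b2} over two independent copies of $W$ gives
\begin{equation}\label{eq:jensen}
E\{K(\nu_W,\nu_W)\}\ge\kappa\,K(E\nu_W,E\nu_W).
\end{equation}

\section{Proofs of main theoretical results}

\subsection*{Proof of Theorem~\ref{thm:sym}}

Symmetric copulas form a convex set, and the estimands are affine in the copula. It is therefore enough to prove that the lower bounds are valid and attained.

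\medskip\noindent\textit{Step 1: The bounds on $\psi$ and $\phi$.}
Let $\theta\in\{\psi,\phi\}$ and $b=b_\theta$. Let $D=\max_k\Delta_k$ if $\theta=\psi$, and $D=\max_k\Lambda_k$ if $\theta=\phi$. Since
\begin{equation}\label{eq:frechet}
\Delta_k\le\pr\{Y(0)\le k<Y(1)\},\qquad \Lambda_k\le\pr\{Y(0)\le k\le Y(1)\},
\end{equation}
every coupling has $\theta\ge D$. In particular, $b\ge D$. Lemma~\ref{lem:kernel}(a) gives $K_\theta(u,v)\ge-\one(u\notin G_\theta)$, so $\theta\ge b/2$ by \eqref{eq:kernel}.

For attainment, let $u<v$ satisfy $K_\theta(u,v)=1$, and put $k=Q_0(v)$. Then $v\le F_0(k)$. Also, $u>F_1(k)$ if $\theta=\psi$, and $u>F_1(k-1)$ if $\theta=\phi$. In both cases, $v-u<D$.

Put $m=\max(D,b/2)\le b$ and $R(t)=\inf\{u:|G_\theta\cap(0,u]|\ge t\}$ for $0<t<b$. Up to null sets, $R$ is a measure-preserving bijection onto $G_\theta$, and $R(t+m)-R(t)\ge m$. Exchange the ranks $R(t)$ and $R(t+m)$ for $0<t<b-m$, and leave all other ranks fixed. Since $b-m\le m$, this is a measure-preserving involution, and so defines a symmetric copula. The kernel equals $0$ on the exchanged ranks, $1$ on the remaining mass $2m-b$ of $G_\theta$, and $-1$ elsewhere. Thus $2\theta-1=(2m-b)-(1-b)$, that is, $\theta=m$.

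\medskip\noindent\textit{Step 2: Validity of $\xi^-$.}
For $j<k$,
\[
\one(y_0\le j\le y_1)+\one(y_0\le k\le y_1)-1\le\sgn(y_1-y_0).
\]
With \eqref{eq:frechet}, this gives the first entry of $\xi^-$.

By \eqref{eq:kernel}, we have $\xi\ge\int g$ for every bounded measurable $g$ such that
\begin{equation}\label{eq:dual}
g(u)+g(v)\le2K_\xi(u,v).
\end{equation}
Lemma~\ref{lem:kernel}(b) and (c) show that $g=-\one_{G_-}$ satisfies \eqref{eq:dual}, which gives the second entry. They show the same for the following function, where $k$ is fixed:
\[
g(u)=\begin{cases}
1/2,& u\in G_+,\ k\in I(u),\\
0,& u\in G_0,\ k\in I(u),\\
-1/2,& u\in G_\phi,\ k\notin I(u),\\
-1,& u\in G_- .
\end{cases}
\]
The ranks with $k\in I(u)$ have measure $\max(\Lambda_k,0)$. Hence $\int g\ge\Lambda_k-z_k/2-(1+b_-)/2$, which gives the third entry.

\medskip\noindent\textit{Step 3: Attainment of $\xi^-$.}
Let $b=1-b_-$ and $M=\max_{j<k}(\Lambda_j+\Lambda_k)$. If $b=0$, rank preservation gives $\xi=-1$, so assume $b>0$. Leave the ranks in $G_-$ fixed. On the cells of $G_\phi$, solve the transportation problem with cost $2K_\xi$ and with both margins equal to the cell lengths. The cost is symmetric, so an optimal plan can be symmetrized. Spreading it uniformly within cells gives a symmetric copula.

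The cost is an integer matrix, so the dual problem has integer optimal potentials. Their average $g$ takes values in $\frac12\mathbb Z$ and satisfies \eqref{eq:dual} on $G_\phi^2$. By strong duality, our copula has $\xi=\int_{G_\phi}g-b_-$. In view of Step 2, it remains to prove that
\begin{equation}\label{eq:goal}
\int_{G_\phi}g\ \le\ \max\Bigl\{0,\ M-b,\ \max_k(\Lambda_k-z_k/2)-b/2\Bigr\}.
\end{equation}

Put $H_r=\{u\in G_\phi:g(u)\ge r\}$. Taking $u=v$ in \eqref{eq:dual} shows that $g\le1$ and $H_{1/2}\subset G_+$. Suppose that $r\in\{1/2,1\}$ and $H_r$ is nonempty. By \eqref{eq:dual} and Lemma~\ref{lem:kernel}(c), $I(u)$ meets $I(v)$ whenever $u\in H_r$ and $v\in H_{1/2-r}$. Let $j_r$ be the largest value of $Q_0$ on $H_r$, and $k_r$ the smallest value of $Q_1$ on $H_r$. Since $H_r\subset H_{1/2-r}$, we have $j_r\le k_r$. Moreover,
\[
H_r\subset\{Q_0\le j_r,\ Q_1\ge k_r\},\qquad H_{1/2-r}\subset\{Q_0\le k_r,\ Q_1\ge j_r\}.
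\]
The two sets on the right are nonempty intervals, of lengths $F_0(j_r)-F_1(k_r-1)$ and $F_0(k_r)-F_1(j_r-1)$. If $j_r=k_r$, the first contains mass $z_{k_r}$ from $G_0$, which $H_r$ avoids. Therefore
\begin{equation}\label{eq:count}
|H_r|+|H_{1/2-r}|\le\Lambda_{j_r}+\Lambda_{k_r}-z_{k_r}\one(j_r=k_r).
\end{equation}

There are three cases. If $\max g\le0$, then \eqref{eq:goal} is immediate.

If $\max g=1/2$, then $g\le(\one_{H_{1/2}}+\one_{H_0}-1)/2$. By \eqref{eq:count}, its integral is at most $(M-b)/2$ when $j_{1/2}<k_{1/2}$, and at most $\Lambda_k-z_k/2-b/2$ when both indices equal $k$. Either bound implies \eqref{eq:goal}.

If $\max g=1$, then
\[
g\le\tfrac12\bigl(\one_{H_1}+\one_{H_{-1/2}}+\one_{H_{1/2}}+\one_{H_0}\bigr)-1 .
\]
For $u\in H_1$ and $v\in H_{1/2}$, \eqref{eq:dual} forces $2K_\xi(u,v)=2$, so $I(u)$ and $I(v)$ share more than one point. It follows that $j_1<k_{1/2}$ and $j_{1/2}<k_1$. By \eqref{eq:count},
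\[
\int_{G_\phi}g\le\tfrac12(\Lambda_{j_1}+\Lambda_{k_{1/2}})+\tfrac12(\Lambda_{j_{1/2}}+\Lambda_{k_1})-b\le M-b .
\]
This proves \eqref{eq:goal}. \qed

\subsection*{Proof of Theorem~\ref{thm:trait}}

Write $K=K_\theta$, $G=G_\theta$ and $b=b_\theta$. We may assume that $b>0$. Let $s=\mu_W(G)$, let $\nu_W=\mu_W(\cdot\mid G)$, with $\nu_W=0$ if $s=0$, and let $q=K(\nu_W,\nu_W)\in[0,1]$. By Lemma~\ref{lem:kernel}(a),
\[
K(\mu_W,\mu_W)\ge s^2q-(1-s)^2=sq-(1-s)+s(1-s)(1-q)\ge sq-(1-s).
\]
We have $E(s)=b$. If the law of $W$ is reweighted by $s/b$, the mean of $\nu_W$ is the uniform law $\bar\nu$ on $G$, and $K(\bar\nu,\bar\nu)=2r_\theta-1$. Applying \eqref{eq:jensen} under the reweighted law gives $E(sq)\ge b\kappa(2r_\theta-1)$. Hence
\[
2\theta-1=E\{K(\mu_W,\mu_W)\}\ge b\kappa(2r_\theta-1)-(1-b),
\]
which is \eqref{eq:main}.

Suppose that $G$ is an interval. Take $W$ uniform on $(0,1)$. Let $\mu_w=\bar\nu$ for $w\in G$, and let $\mu_w$ be the point mass at $w$ otherwise. Any two of these laws are equal or are carried by disjoint ordered sets, so Assumption~\ref{a:mono} holds. This copula gives $\theta=br_\theta$, which attains the bound. If $b=0$, rank preservation attains it.

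Finally, take integers $n,m\ge2$, and let $Q_0(u)=\lceil nmu\rceil-1$ and $Q_1=Q_0+m-1$. Then $G_\psi=G_\phi=(0,1)$. Put
\begin{equation}\label{eq:lattice}
U_a=(W+N_a)/n,
\end{equation}
where $W,N_0,N_1$ are independent, $W$ is uniform on $(0,1)$, and each $N_a$ is uniform on $\{0,\ldots,n-1\}$. Assumption~\ref{a:trait} holds, and $Y(1)-Y(0)=m(N_1-N_0)+m-1$. Thus $2\theta-1=1/n$ for both estimands. On the other hand, $2r_\theta-1\to2/n-1/n^2$ as $m\to\infty$. Letting $n\to\infty$ next shows that $\kappa=1/2$ cannot be increased. Independent ranks with the same margins show that $\kappa=1$ cannot be increased under Assumption~\ref{a:mono}. \qed

\subsection*{Proof of Corollary~\ref{cor:win}}

Here $G_\phi=(0,1)$, so $b_\phi=1$ and $r_\phi=\phi_\ind$. Part (i) is then Theorem~\ref{thm:trait}.

For (ii), we have $K_\xi\ge0$ by Lemma~\ref{lem:kernel}(c), and $K_\xi\ge K_\psi$ by definition. Let $\nu_W$ be the restriction of $\mu_W$ to $G_+$. By \eqref{eq:jensen}, and since $K_\psi\le0$ outside $G_+^2$,
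\[
\xi\ge E\{K_\psi(\nu_W,\nu_W)\}\ge\kappa\iint_{G_+^2}K_\psi(u,v)\,du\,dv\ge\kappa(2\psi_\ind-1).
\]
For any $y$, the interval $B=(F_1(y),F_0(y)]$ has $K_\xi=1$ on $B^2$. Therefore $\xi\ge E\{\mu_W(B)^2\}\ge|B|^2$.

If either margin is continuous, independent outcomes tie with probability zero, so $2\psi_\ind-1=\xi_\ind$. For optimality, take $Q_0(u)=u$ and $Q_1(u)=u+\delta$ with $\delta=1/(n+1)$. The ranks \eqref{eq:lattice} give $\xi=1/n$, while $\xi_\ind=2\delta-\delta^2$, so the ratio tends to $1/2$. Independent ranks give ratio one. \qed

\subsection*{Proof of Theorem~\ref{thm:ties}}

\noindent\textit{Step 1: Reduction to a totally positive density.}
Let $P_{rs}=E\{\mu_W(r)\mu_W(s)\}$ be the probability that the ranks fall in cells $r$ and $s$. For an independent copy $W'$ of $W$, put
\[
d(r,r')=\mu_W(r)\mu_{W'}(r')-\mu_W(r')\mu_{W'}(r).
\]
By likelihood ratio ordering, the numbers $d(r,r')$ with $r<r'$ are all nonnegative or all nonpositive. Hence, for $r<r'$ and $s<s'$,
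\[
P_{rs}P_{r's'}-P_{rs'}P_{r's}=\tfrac12E\{d(r,r')d(s,s')\}\ge0 .
\]
Spread each $P_{rs}$ uniformly over its rectangle. This leaves the law of the potential outcomes unchanged. We may thus assume that $C$ has a symmetric, piecewise constant density $c$ with
\begin{equation}\label{eq:tp}
c(u,v')c(u',v)\le c(u,v)c(u',v')\qquad(u\le u',\ v\le v').
\end{equation}

\medskip\noindent\textit{Step 2: A differential inequality.}
Put $H(u,v)=\int_0^vc(u,v')\,dv'$. We claim that, for $0<s<t<1$,
\begin{equation}\label{eq:key}
tH(t,s)-sH(s,t)\le(t-s)/4 .
\end{equation}
Let $\gamma=H(t,t)$ and $\eta=\gamma-H(t,s)$. If $\gamma=0$, the claim is trivial, so assume $\gamma>0$. Let
\[
P_1=\pr(U_1\le t,\ s<U_0\le t),\qquad P_2=\pr(U_1>t,\ s<U_0\le t),
\]
so that $P_1+P_2=t-s$. We integrate \eqref{eq:tp} in four ways.
\begin{itemize}
\item With $u'=t$, integrate over $u<t$ and $v<s<v'<t$. This gives $P_1(\gamma-\eta)\le C(t,s)\eta\le s\eta$.
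\item With $u=v'=t$, integrate over $u'>t$ and $s<v<t$. This gives $c(t,t)P_2\le\eta(1-\gamma)$.
\item With $u'=v'=t$, integrate over $u,v<t$. This gives $\gamma^2\le C(t,t)c(t,t)\le t\,c(t,t)$.
\item With $u=s$ and $u'=t$, integrate over $v<t<v'$. This gives $H(s,t)\ge\gamma$.
\end{itemize}
The second and third use the symmetry of $c$. The first three together yield
\[
(t-s)(\gamma-\eta)\le s\eta+\gamma P_2\le s\eta+t\eta(1-\gamma)/\gamma ,
\]
which rearranges to $t\eta\ge(t-s)\gamma^2$. With the fourth,
\[
tH(t,s)-sH(s,t)\le t(\gamma-\eta)-s\gamma\le(t-s)(\gamma-\gamma^2),
\]
and \eqref{eq:key} follows.

\medskip\noindent\textit{Step 3: A change of coordinates.}
An unordered pair $\{s,t\}$ in $[0,1]$ is determined by
\[
x=st,\qquad y=(1-s)(1-t).
\]
These coordinates range over $\mathcal R=\{(x,y):x,y\ge0,\ x^{1/2}+y^{1/2}\le1\}$. Since $C$ is symmetric,
\[
J(s,t)=C(s,t)-st+\tfrac14\{st+(1-s)(1-t)\}
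\]
is a function of $(x,y)$. We show that it is nondecreasing in each of them.

Fix $0<x<1$, and follow the curve $s=x^{1/2}e^{-\lambda}$, $t=x^{1/2}e^{\lambda}$ from $\lambda=0$ until $t=1$. Along it, $dy/d\lambda=-(t-s)$, and $y$ decreases through its whole range. Except at finitely many $\lambda$,
\[
dJ/d\lambda=tH(t,s)-sH(s,t)-(t-s)/4\le0
\]
by \eqref{eq:key}. As $J$ is continuous, it is nondecreasing in $y$. For $x=0$ we have $J=y/4$, and $x=1$ gives a single point.

The copula of $(1-U_1,1-U_0)$ also has a symmetric density satisfying \eqref{eq:tp}. Its function $J$, evaluated at $(1-s,1-t)$, equals the original $J(s,t)$, and this reflection exchanges $x$ and $y$. Hence $J$ is nondecreasing in $x$ as well. Since $\mathcal R$ is closed under decreasing either coordinate, $J$ is nondecreasing for the coordinatewise order on $\mathcal R$.

\medskip\noindent\textit{Step 4: Summation.}
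Let $B_k$ and $A_k$ be the differences between the left and right sides of the first and second inequalities in \eqref{eq:order}. They are exactly the increments of $x$ and $y$ from the pair $\{F_1(k-1),F_0(k)\}$ to the pair $\{F_1(k),F_0(k-1)\}$. Both are nonnegative, so Step 3 gives
\[
C\{F_1(k),F_0(k-1)\}-C\{F_1(k-1),F_0(k)\}\ge B_k-\tfrac14(A_k+B_k).
\]
Formula \eqref{eq:xi} at independence gives $\sum_kB_k=\xi_\ind$. Also $A_k-B_k=\Delta_k-\Delta_{k-1}$, where $\Delta_{-1}=\Delta_{L-1}=0$, so $\sum_kA_k=\xi_\ind$. Summing over $k$ yields $\xi\ge\xi_\ind/2$.

Backward induction from $k=L-1$ in the first inequality of \eqref{eq:order} gives $F_1\le F_0$. Theorem~\ref{thm:sym} gives $\xi\le b_+$. Finally, $\WR\ge1$ because $\xi_\ind\ge0$, and Corollary~\ref{cor:win}(i) gives
\[
\psi=(1-\phi)+\xi\ge(1-\phi)+\tfrac12(\WR-1)(1-\phi_\ind)\ge\tfrac12(1+\WR)(1-\phi).
\]
This completes the proof. \qed

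\subsection*{Proof of Theorem~\ref{thm:exact}}

\noindent\textit{Part (i).}
We first show that $K$ is positive semidefinite on every admissible set with at least two cells. For $K=K_\theta$ with $\theta\in\{\psi,\phi\}$, Lemma~\ref{lem:kernel}(a) shows that such a set consists of pairwise nonadjacent cells of $G_\theta$. The submatrix is then the identity.

For $K_\xi$, parts (b) and (c) of the lemma show that the set contains no cell of $G_-$ and at most one cell of $G_0$, whose row in the submatrix is zero. Its cells in $G_+$ have nondegenerate intervals $I(\cdot)$ with disjoint interiors, so each touches at most two others. Each of their rows has diagonal entry one and at most two other nonzero entries, both equal to $1/2$. The submatrix is therefore diagonally dominant, and hence positive semidefinite.

Each term in \eqref{eq:prog} is consequently the perspective of a convex quadratic, or is linear when $S$ is a single cell. The objective is convex and continuous on a compact feasible set, so the minimum exists.

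A latent trait gives a random probability vector $\mu$ on the cells, with $E(\mu)=p$ and $E\{K(U_1,U_0)\}=E(\mu^{\T}K\mu)$. Conversely, every such random vector defines a latent trait, by spreading mass uniformly within cells. In particular, a feasible point of \eqref{eq:prog} is realized by taking $\mu=m_S/\one^{\T}m_S$ with probability $\one^{\T}m_S$.

Now start from any such $\mu$. If its support contains distinct cells $r,s$ with $K_{rr}+K_{ss}\le2K_{rs}$, the quadratic form is concave along the segment that transfers mass between $r$ and $s$. Replace $\mu$ by a random endpoint of this segment, with the same conditional mean. This shrinks the support without increasing the expected value. After finitely many steps, every support is admissible. Next, replace $\mu$ by its conditional mean given its support. By Jensen's inequality, the expected value again does not increase. The result is a feasible point of \eqref{eq:prog}, so the two minima agree. Intermediate values are attained because a mixture of latent-trait copulas is again one.

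\medskip\noindent\textit{Part (ii).}
We reduce from the NP-complete partition problem \citep{karp1972}: given positive integers, decide whether signs can be attached to them so that they sum to zero. Scale the integers to rationals $r_1,\ldots,r_n$ with $12\sum_ir_i=1$. For each $i$, create three consecutive cells of lengths $3r_i,5r_i,4r_i$, on which $(Q_0,Q_1)$ equals
\[
(4i-4,\,4i-2),\qquad(4i-3,\,4i-1),\qquad(4i-2,\,4i).
\]
Both quantile functions are nondecreasing, so this defines margins on $4n+1$ levels. For $K_\psi$, the middle cell of each triple is adjacent to the other two, and no other distinct cells are adjacent.

Let $\mu$ give masses $(\alpha_i,\beta_i,\gamma_i)$ to triple $i$, and put $\ell_i=\beta_i+(3\alpha_i+4\gamma_i)/5$. Then
\[
\mu^{\T}K_\psi\mu=\sum_i\Bigl\{\ell_i^2+\tfrac25\beta_i(2\alpha_i+\gamma_i)+\tfrac1{25}(4\alpha_i-3\gamma_i)^2\Bigr\},
\qquad E(\ell_i)=10r_i .
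\]
Hence $2\psi-1\ge100\sum_ir_i^2$. Equality holds exactly when, almost surely, every triple has masses $(0,10r_i,0)$ or $(6r_i,0,8r_i)$. Their totals are $12r_i\mp2r_i$. Since $\mu$ has total mass one, equality produces signs with $\sum_i\pm r_i=0$.

Conversely, such signs and their negatives define two probability vectors whose average is $p$. Their equal mixture attains equality. The minimum exists by part (i), so the sharp lower bound on $\psi$ equals $1/2+50\sum_ir_i^2$ if and only if a partition exists. \qed

\subsection*{Proof of Proposition~\ref{prop:curve}}

Let $\rho<\rho'$, with traits $W,W'$ and conditional rank laws $\mu_W,\mu'_{W'}$. We couple the traits so that
\begin{equation}\label{eq:nest}
E(\mu'_{W'}\mid W)=\mu_W .
\end{equation}

For the Gaussian family, $W$ is standard normal and $\mu_w$ is the law of $\Phi\{\rho^{1/2}w+(1-\rho)^{1/2}\varepsilon\}$, where $\varepsilon$ is standard normal and $\Phi$ is its distribution function. With $N$ an independent standard normal variable, $W'=\{\rho^{1/2}W+(\rho'-\rho)^{1/2}N\}/\rho'^{1/2}$ satisfies \eqref{eq:nest}.

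For the Gumbel and Clayton families, we use the nested frailty construction of \citet{mcneil2008}. The function $g=\mathcal L_\rho^{-1}\circ\mathcal L_{\rho'}$ equals $t^{\rho/\rho'}$ and $(1+t)^{\rho/\rho'}-1$, respectively. These are the Laplace exponents of a stable and a tempered stable subordinator. Let $W'$ be the value of such a subordinator, independent of $W$, at time $W$. Then $E(e^{-tW'}\mid W)=e^{-Wg(t)}$. Thus $W'$ has Laplace transform $\mathcal L_{\rho'}$, and \eqref{eq:nest} follows from \eqref{eq:frailty}.

Since $F_1\le F_0$, the kernel $K_\phi$ is a band on $(0,1)$. The laws $\mu'_w$ are ordered in likelihood ratio. Applying \eqref{eq:jensen} with $\kappa=1$, conditionally on $W$, gives
\[
E\{K_\phi(\mu'_{W'},\mu'_{W'})\mid W\}\ge K_\phi(\mu_W,\mu_W).
\]
Taking expectations and using \eqref{eq:kernel} yields $\phi(\rho')\ge\phi(\rho)$. \qed

\begin{thebibliography}{99}

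\bibitem[Alon and Yuster(1995)]{alon1995}
N.~Alon and R.~Yuster. The 123 theorem and its extensions. \emph{Journal of Combinatorial Theory, Series A}, 72:322--331, 1995.

\bibitem[Bassan and Spizzichino(2005)]{bassan2005}
B.~Bassan and F.~Spizzichino. Relations among univariate aging, bivariate aging and dependence for exchangeable lifetimes. \emph{Journal of Multivariate Analysis}, 93:313--339, 2005.

\bibitem[Buyse(2010)]{buyse2010}
M.~Buyse. Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Statistics in Medicine}, 29:3245--3257, 2010.

\bibitem[Chernozhukov and Hansen(2005)]{chernozhukov2005}
V.~Chernozhukov and C.~Hansen. An IV model of quantile treatment effects. \emph{Econometrica}, 73:245--261, 2005.

\bibitem[De~Santis et~al.(2015)]{desantis2015}
E.~De~Santis, F.~Fantozzi, and F.~Spizzichino. Relations between stochastic orderings and generalized stochastic precedence. \emph{Probability in the Engineering and Informational Sciences}, 29:329--343, 2015.

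\bibitem[Durante and Ghiselli~Ricci(2009)]{durante2009}
F.~Durante and R.~Ghiselli~Ricci. Supermigrative semi-copulas and triangular norms. \emph{Information Sciences}, 179:2689--2694, 2009.

\bibitem[Fan and Park(2010)]{fan2010}
Y.~Fan and S.~S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory}, 26:931--951, 2010.

\bibitem[Fay et~al.(2018)]{fay2018}
M.~P. Fay, E.~H. Brittain, J.~H. Shih, D.~A. Follmann, and E.~E. Gabriel. Causal estimands and confidence intervals associated with Wilcoxon--Mann--Whitney tests in randomized experiments. \emph{Statistics in Medicine}, 37:2923--2937, 2018.

\bibitem[Frandsen and Lefgren(2021)]{frandsen2021}
B.~R. Frandsen and L.~J. Lefgren. Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). \emph{Quantitative Economics}, 12:143--171, 2021.

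\bibitem[Hand(1992)]{hand1992}
D.~J. Hand. On comparing two treatments. \emph{The American Statistician}, 46:190--192, 1992.

\bibitem[He and Li(2026)]{he2026}
P.~He and F.~Li. Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415, 2026.

\bibitem[Heckman et~al.(1997)]{heckman1997}
J.~J. Heckman, J.~Smith, and N.~Clements. Making the most out of programme evaluations and social experiments: accounting for heterogeneity in programme impacts. \emph{Review of Economic Studies}, 64:487--535, 1997.

\bibitem[Huang et~al.(2017)]{huang2017}
E.~J. Huang, E.~X. Fang, D.~F. Hanley, and M.~Rosenblum. Inequality in treatment benefits: can we determine if a new treatment benefits the many or the few? \emph{Biostatistics}, 18:308--324, 2017.

\bibitem[Kamenica and Gentzkow(2011)]{kamenica2011}
E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101:2590--2615, 2011.

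\bibitem[Karlin(1968)]{karlin1968}
S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem[Karp(1972)]{karp1972}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Lu et~al.(2018)]{lu2018}
J.~Lu, P.~Ding, and T.~Dasgupta. Treatment effects on ordinal outcomes: causal estimands and sharp bounds. \emph{Journal of Educational and Behavioral Statistics}, 43:540--567, 2018.

\bibitem[Lu et~al.(2020)]{lu2020}
J.~Lu, Y.~Zhang, and P.~Ding. Sharp bounds on the relative treatment effect for ordinal outcomes. \emph{Biometrics}, 76:664--669, 2020.

\bibitem[Makarov(1982)]{makarov1982}
G.~D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and its Applications}, 26:803--806, 1982.

\bibitem[Mandel and Rodan(2026)]{mandel2026}
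M.~Mandel and D.~Rodan. Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754, 2026.

\bibitem[Marshall and Olkin(1988)]{marshall1988}
A.~W. Marshall and I.~Olkin. Families of multivariate distributions. \emph{Journal of the American Statistical Association}, 83:834--841, 1988.

\bibitem[McNeil(2008)]{mcneil2008}
A.~J. McNeil. Sampling nested Archimedean copulas. \emph{Journal of Statistical Computation and Simulation}, 78:567--581, 2008.

\bibitem[Montes and Montes(2016)]{montes2016}
I.~Montes and S.~Montes. Stochastic dominance and statistical preference for random variables coupled by an Archimedean copula or by the Fr\'echet--Hoeffding upper bound. \emph{Journal of Multivariate Analysis}, 143:275--298, 2016.

\bibitem[Motzkin and Straus(1965)]{motzkin1965}
T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

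\bibitem[Pocock et~al.(2012)]{pocock2012}
S.~J. Pocock, C.~A. Ariti, T.~J. Collier, and D.~Wang. The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{European Heart Journal}, 33:176--182, 2012.

\bibitem[Siegmund-Schultze and von Weizs{\"a}cker(2007)]{siegmund2007}
R.~Siegmund-Schultze and H.~von Weizs{\"a}cker. Level crossing probabilities I: one-dimensional random walks and symmetrization. \emph{Advances in Mathematics}, 208:672--679, 2007.

\end{thebibliography}
\end{document}
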